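\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\card}{\mathrm{card}}

\begin{document}

\title{\textbf{The chi-bar limit of phi-divergence statistics for the likelihood ratio order: a short proof based on complementarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homogeneity of several multinomial samples can be tested against the likelihood ratio order with the two families of phi-divergence statistics of Mart\'{\i}n, Mata and Pardo (2014). Their main theorem gives the common chi-bar-squared null limit of these statistics, with explicit weights, for a table of fixed dimensions with positive cell probabilities and positive limiting sampling fractions. We give a short, self-contained proof. The optimality conditions of the restricted estimator yield a finite-sample inequality which contains its root-$n$ consistency. A cell-by-cell expansion then reduces the theorem to one change of variables in a normal density. Neither a quadratic approximation of the likelihood nor the Fisher information matrix is needed. The distribution functions are shown to converge at every point, including the atom at zero.
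\end{abstract}

\noindent\textbf{Keywords and phrases:} Chi-bar-squared distribution, Complementarity, Likelihood ratio order, Phi-divergence.

\section{Introduction\label{Intro}}

We consider $I\geq2$ ordered treatments and a response with $J\geq2$ ordered categories. Treatment $i$ is given to $n_i$ individuals, whose responses form a multinomial vector $(N_{i1},\dots,N_{iJ})^T$ with positive probabilities $(\pi_{i1},\dots,\pi_{iJ})^T$. The $I$ samples are independent and $n=n_1+\dots+n_I$. Table \ref{data} shows a case with $I=4$ and $J=3$, studied by Dardanoni and Forcina (1998) and by Mart\'{\i}n, Mata and Pardo (2014). The question there is whether more severe operations for duodenal ulcer bring stronger side effects.

\begin{table}[htbp]\centering
\begin{tabular}{lccc}\hline
& None & Slight & Moderate\\\hline
Operation 1 & 61 & 28 & 7\\
Operation 2 & 68 & 23 & 13\\
Operation 3 & 58 & 40 & 12\\
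Operation 4 & 53 & 38 & 16\\\hline
\end{tabular}
\caption{Side effects after four operations of increasing severity.\label{data}}
\end{table}

The treatments are in likelihood ratio order when none of the $k=(I-1)(J-1)$ local odds ratios
\[
\vartheta_{ij}=\frac{\pi_{ij}\,\pi_{i+1,j+1}}{\pi_{i+1,j}\,\pi_{i,j+1}},\qquad i<I,\quad j<J,
\]
is below one. The testing problem is
\begin{equation}
H_0:\ \text{all }\vartheta_{ij}=1\qquad\text{versus}\qquad H_1:\ \text{all }\vartheta_{ij}\geq1\text{ and some }\vartheta_{ij}>1.\label{hyp}
\end{equation}
Under $H_0$ the treatments share one probability vector, which we call $\pi$.

The chi-bar-squared limit of the likelihood ratio statistic for (\ref{hyp}) is due to Dykstra et al.\ (1995) for two samples and to Dardanoni and Forcina (1998) for $I$ samples. Mart\'{\i}n et al.\ (2014, Theorem 2) obtained it for two families of phi-divergence statistics, and expressed the weights through a Kronecker product of tridiagonal matrices. They compute and invert the information matrix of a log-linear model, and they expand an equality-constrained estimator and its multipliers for each subset of the constraints.

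The general theory of Chernoff (1954) and Shapiro (1985), presented in Silvapulle and Sen (2005), offers another route. One proves root-$n$ consistency, approximates the log-likelihood uniformly by a quadratic function, compares the two maximizers, and studies the projection of a normal vector on a cone. Convexity lemmas such as those of Hjort and Pollard (1993) shorten the first steps. Recently, Lee et al.\ (2026) have simplified the last step for a wide class of models, taking the quadratic approximation and the closeness of the two maximizers as their starting point. To reach the present theorem in this way, those two properties must still be verified, the information matrix inverted and the divergences expanded.

The proof given here works directly with the optimality conditions of the exact estimator. Several of its ingredients are known. For these conditions in log-linear models under cone constraints, see Dykstra and Lemke (1988) and Lauritzen et al.\ (2021). Linearizing optimality conditions is a standard method in stochastic programming (King and Rockafellar (1993)). The idea of combining a constrained estimator with its multipliers to recover an asymptotically normal vector appears in Calzolari et al.\ (2004) and in Frazier and Renault (2016). The normal calculation, which we prove in full, is in substance that of Kud\^{o} (1963) and N\"{u}esch (1966). Our contribution is to observe that, for this problem, a one-line monotonicity argument turns the optimality conditions into the rate of convergence, and that one matrix identity then does the work of the information matrix.

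Section \ref{Model} contains this identity, and Section \ref{Stats} defines the statistics. The finite-sample result and the main theorem are in Section \ref{Asym}. Section \ref{Ex} displays the quantities of the proof for Table \ref{data}, and the passage to the limit is carried out in the Appendix.

\section{Modeling local odds ratios through a difference matrix\label{Model}}

Tables are written as $IJ$-vectors in lexicographical order. Logarithms and inequalities act on each component, $\|\cdot\|$ is the Euclidean norm, and $D_q$ is the diagonal matrix with diagonal $q$. Let $\mathcal P$ be the set of positive tables with row sums $n_1/n,\dots,n_I/n$, so that $p_{ij}=(n_i/n)\pi_{ij}$ ranges over $\mathcal P$.

Let $\Delta_m$ be the $(m-1)\times m$ matrix defined by $(\Delta_mx)_a=x_a-x_{a+1}$, and put
\[
C=\Delta_I\otimes\Delta_J .
\]
This $k\times IJ$ matrix has rank $k$, and it annihilates every table which is constant within each row. The components of $C\log p$ are the $\log\vartheta_{ij}$. Hence $H_0$, and the union of $H_0$ and $H_1$, correspond to
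\[
\mathcal P_0=\{p\in\mathcal P:C\log p=0\},\qquad\mathcal P_1=\{p\in\mathcal P:C\log p\geq0\}.
\]
The saturated log-linear parametrization $\theta\mapsto p(\theta)$ of Mart\'{\i}n et al.\ (2014) is a bijection onto $\mathcal P$, and their constraint vector $R\theta$ equals $C\log p(\theta)$. The models are therefore the same, and $\theta$ can be dispensed with.

For a positive probability vector $q$ with $m$ components, let $K(q)=\Delta_mD_q^{-1}\Delta_m^T$. This is the symmetric tridiagonal matrix with entries
\[
K(q)_{aa}=\frac1{q_a}+\frac1{q_{a+1}},\qquad K(q)_{a,a+1}=-\frac1{q_{a+1}}.
\]
Let $\nu$ be the vector of limiting fractions $\nu_i=\lim n_i/n$, assumed positive, and let $D=D_\nu\otimes D_\pi$. The mixed-product rule gives the identity announced above:
\begin{equation}
H:=K(\nu)\otimes K(\pi)=CD^{-1}C^T.\label{H}
\end{equation}
In particular, $H$ is positive definite.

\section{Phi-divergence test-statistics\label{Stats}}

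Let $\bar p=(N_{ij}/n)$ be the table of relative frequencies. The maximum likelihood estimators $\hat p$ and $\tilde p$ are maximizers of $\bar p^{\,T}\log p$ over $\mathcal P_0$ and $\mathcal P_1$, respectively. For a convex function $\phi$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$, put $d_\phi(a,b)=\sum_{i,j}b_{ij}\,\phi(a_{ij}/b_{ij})$. The statistics of Mart\'{\i}n et al.\ (2014) are
\[
T_\phi=\frac{2n}{\phi''(1)}\bigl(d_\phi(\bar p,\hat p)-d_\phi(\bar p,\tilde p)\bigr),\qquad
S_\phi=\frac{2n}{\phi''(1)}\,d_\phi(\tilde p,\hat p).
\]
They include the likelihood ratio statistic $G^2$, which is $T_\phi$ with $\phi(t)=t\log t-t+1$, and the chi-square statistic $X^2$, which is $S_\phi$ with $\phi(t)=(t-1)^2/2$.

Under $H_0$ an empty cell occurs with probability at most $\sum_{i,j}(1-\pi_j)^{n_i}\to0$. Conventions for such samples do not affect any limit, so from now on we argue on the event that all $N_{ij}$ are positive.

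\section{Asymptotic distribution\label{Asym}}

We begin with a result which involves no probability. A pair $(g,l)$ of vectors in $\mathbb R^k$ is called \emph{complementary} if $g\geq0$, $l\geq0$ and $g^Tl=0$. We write
\[
\gamma=C\log\tilde p
\]
for the vector of fitted log odds ratios.

\begin{theorem}\label{finite}
If all $N_{ij}>0$, then $\hat p$ and $\tilde p$ exist and have the following properties.
\begin{enumerate}
\item[(a)] There are $\lambda,v\in\mathbb R^k$ such that $(\gamma,\lambda)$ is complementary and
\begin{equation}
\tilde p-\bar p=C^T\lambda,\qquad\tilde p-\hat p=C^Tv.\label{opt}
\end{equation}
\item[(b)] For $p\in\{\hat p,\tilde p\}$ and every $q\in\mathcal P_0$,
\begin{equation}
\|p-\bar p\|\leq\|\log q-\log\bar p\|.\label{bound}
\end{equation}
\item[(c)] If $\gamma=0$, then $\tilde p=\hat p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $\mathcal P_0$ and $\mathcal P_1$ are nonempty and closed in $\mathcal P$, and $\bar p^{\,T}\log p\to-\infty$ as $\min p_{ij}\to0$. Both maxima are therefore attained.

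(a) For $p\in\{\hat p,\tilde p\}$ and $u\in\mathbb R^{IJ}$, define a curve in $\mathcal P$ through $p$ by
\[
p_{ij}(t)=\frac{n_i}{n}\,\frac{p_{ij}e^{tu_{ij}}}{\sum_bp_{ib}e^{tu_{ib}}}.
\]
It satisfies
\[
C\log p(t)=C\log p+t\,Cu,\qquad\frac{d}{dt}\,\bar p^{\,T}\log p(t)\Big|_{t=0}=(\bar p-p)^Tu.
\]
If $Cu=0$, every $t$ is feasible and the derivative vanishes. Thus $\hat p-\bar p$ and $\tilde p-\bar p$ lie in $(\ker C)^\perp$, the range of $C^T$, which gives (\ref{opt}). Now take $p=\tilde p$ and choose $u$ so that $Cu$ is the $r$-th unit vector. The derivative is $-\lambda_r$. Every $t\geq-\gamma_r$ is feasible, so $\lambda_r\geq0$, with equality if $\gamma_r>0$.

(b) The logarithm has slope at least one on $(0,1]$, so
\begin{equation}
\|a-b\|^2\leq(a-b)^T(\log a-\log b),\qquad a,b\in\mathcal P.\label{mono}
\end{equation}
Being in the range of $C^T$, the vector $p-\bar p$ is orthogonal to $\log q$. It is also orthogonal to $\log p$: for $\hat p$ because $\hat p\in\mathcal P_0$, and for $\tilde p$ because $\lambda^T\gamma=0$. Hence
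\[
\|p-\bar p\|^2\leq(p-\bar p)^T(\log p-\log\bar p)=(p-\bar p)^T(\log q-\log\bar p),
\]
and the Cauchy--Schwarz inequality gives (\ref{bound}).

(c) By (\ref{mono}) and (\ref{opt}), $\|\tilde p-\hat p\|^2\leq v^T\gamma=0$.
\end{proof}

We now state Theorem 2 of Mart\'{\i}n et al.\ (2014). The positivity of $\pi$ and $\nu$ is implicit there, since their reciprocals appear in $H$. Let $E=\{1,\dots,k\}$. For $S\subseteq E$ put $S^c=E\setminus S$, and let subscripts denote subvectors and submatrices. Let $Z_1(S)$ and $Z_2(S)$ be independent centered normal vectors with covariance matrices
\[
\Sigma_1=(H_{SS})^{-1},\qquad\Sigma_2=H_{S^cS^c}-H_{S^cS}(H_{SS})^{-1}H_{SS^c}.
\]
An inequality for a vector with no components is regarded as true, and $\chi_0^2\equiv0$.

\begin{theorem}\label{main}
Let $I$ and $J$ be fixed, let $H_0$ hold with $\pi>0$, and let $n_i/n\to\nu_i>0$ for every $i$. Then, for every $\phi$ as in Section \ref{Stats} and every real $x$,
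\[
\lim_{n\to\infty}\Pr(S_\phi\leq x)=\lim_{n\to\infty}\Pr(T_\phi\leq x)=\sum_{h=0}^kw_h\Pr(\chi^2_{k-h}\leq x),
\]
where, with $H=K(\nu)\otimes K(\pi)$,
\[
w_h=\sum_{S\subseteq E,\ \card(S)=h}w(S),\qquad w(S)=\Pr(Z_1(S)\geq0)\,\Pr(Z_2(S)\geq0).
\]
\end{theorem}

\begin{proof}
See Section \ref{ProofMain} of the Appendix.
\end{proof}

The proof also shows what the weights count. Let $A_n=\{r\in E:\gamma_r=0\}$ index the fitted local odds ratios which equal one. For likelihood ratio statistics, conditional limits of the following kind were given by Susko (2013).

\begin{corollary}
Under the assumptions of Theorem \ref{main}, $\Pr(\card(A_n)=h)\to w_h$ for $h=0,\dots,k$. Conditionally on $\card(A_n)=h$, both $S_\phi$ and $T_\phi$ converge in law to $\chi^2_{k-h}$.
\end{corollary}

\begin{proof}
Sum (\ref{joint}) below over the sets with $h$ elements, for $x=\infty$ and for finite $x$, and note that $w_h>0$.
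\end{proof}

\section{Example\label{Ex}}

This section is only an illustration. For Table \ref{data}, the rounded estimates reported by Mart\'{\i}n et al.\ (2014) give
\begin{align*}
\gamma&=(0,\ 0.3607,\ 0.4460,\ 0,\ 0.1022,\ 0.0894)^T,\\
\lambda&=(0.0046,\ 0,\ 0,\ 0.0059,\ 0,\ 0)^T.
\end{align*}
The pair is complementary, with $A_n=\{1,4\}$. Equation (\ref{opt}) says that $\tilde p$ is obtained from $\bar p$ by adding $\lambda_r$ to the two diagonal cells of the $r$-th adjacent $2\times2$ subtable and subtracting it from the other two cells. Here two subtables are corrected, those with observed odds ratios $0.74$ and $0.53$.

The Appendix shows that, under $H_0$, all the statistics are asymptotically equivalent to $n\gamma^TH^{-1}\gamma$. With $\nu$ and $\pi$ replaced by the observed margins, this quantity is about $9.16$. The published values of $G^2$ and $X^2$ are $8.75$ and $8.61$.

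\section{Summary and conclusion}

We have proved the theorem of Mart\'{\i}n et al.\ (2014) under its original assumptions. Inequality (\ref{bound}) takes the place of the consistency argument, the uniform approximation of the likelihood and the comparison of maximizers. Identity (\ref{H}) takes the place of the information matrix, its inverse and the elimination of nuisance parameters. No auxiliary estimator is introduced, and the existence and continuity of projections on a cone are not used. The only limit theorem required is the multinomial central limit theorem, together with the elementary rules of convergence in law.

\appendix

\section{Appendix}

The assumptions of Theorem \ref{main} are in force. With $\gamma$, $\lambda$ and $v$ as in Theorem \ref{finite}, put
\[
W_n=\sqrt n\,(\gamma-H\lambda),\qquad Q_n=n\,\gamma^TH^{-1}\gamma .
\]

\subsection{Proposition\label{Prop}}

\emph{The vector $W_n$ converges in law to $\mathcal N(0,H)$, and both $S_\phi$ and $T_\phi$ equal $Q_n+o_p(1)$.}\medskip

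\begin{proof}
Let $p_0=(n_i\pi_j/n)\in\mathcal P_0$ be the true table. The multinomial central limit theorem, applied to each row, gives
\begin{equation}
\sqrt n\,(\bar p-p_0)\overset{\mathcal L}{\longrightarrow}\mathcal N\bigl(0,\ D_\nu\otimes(D_\pi-\pi\pi^T)\bigr).\label{clt}
\end{equation}
Since $p_0\to\nu\otimes\pi>0$, the right side of (\ref{bound}) with $q=p_0$ is $O_p(n^{-1/2})$. Therefore any two tables $a,b$ among $p_0,\bar p,\hat p,\tilde p$ differ by $O_p(n^{-1/2})$ and tend in probability to $\nu\otimes\pi$. As $C^T$ is injective, $\lambda$ and $v$ are also $O_p(n^{-1/2})$. Taylor's formula at $1$ for $\log$ and for $\phi$, applied to each ratio $a_{ij}/b_{ij}$, gives
\begin{align}
\log a-\log b&=D^{-1}(a-b)+o_p(n^{-1/2}),\label{log}\\
\frac{2n}{\phi''(1)}\,d_\phi(a,b)&=n\,(a-b)^TD^{-1}(a-b)+o_p(1).\label{phi}
\end{align}

Multiply (\ref{log}) by $C$, taking $a=\tilde p$ and first $b=p_0$, then $b=\hat p$. By (\ref{opt}) and (\ref{H}),
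\begin{equation}
\gamma=H\lambda+CD^{-1}(\bar p-p_0)+o_p(n^{-1/2}),\qquad\gamma=Hv+o_p(n^{-1/2}).\label{two}
\end{equation}
The first relation and (\ref{clt}) show that $W_n$ has a centered normal limit with covariance matrix
\[
\bigl(\Delta_ID_\nu^{-1}\Delta_I^T\bigr)\otimes\bigl(\Delta_J(D_\pi^{-1}-\mathbf 1\mathbf 1^T)\Delta_J^T\bigr)=H,
\]
because $\Delta_J$ annihilates the vector $\mathbf 1$ of ones.

Next, $\bar p-\hat p=C^T(v-\lambda)$, so (\ref{phi}), (\ref{opt}) and (\ref{H}) give
\begin{align*}
S_\phi&=n\,v^THv+o_p(1),\\
T_\phi&=n\,(v-\lambda)^TH(v-\lambda)-n\,\lambda^TH\lambda+o_p(1)=n\,v^THv-2n\,\lambda^THv+o_p(1).
\end{align*}
By the second relation in (\ref{two}), $n\,v^THv=Q_n+o_p(1)$ and $n\,\lambda^THv=n\,\lambda^T\gamma+o_p(1)=o_p(1)$.
\end{proof}

\subsection{Lemma\label{Lem}}

\emph{For $S\subseteq E$ and $x\in(-\infty,\infty]$, let $B(S,x)$ be the set of vectors $g-Hl$ such that $(g,l)$ is complementary, $\{r:g_r=0\}=S$ and $g^TH^{-1}g\leq x$.}
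\begin{enumerate}
\item[(a)] \emph{A complementary pair $(g,l)$ is determined by $g-Hl$.}
\item[(b)] \emph{Under $\mathcal N(0,H)$, the set $B(S,x)$ has probability $w(S)\Pr(\chi^2_{k-\card(S)}\leq x)$, and its boundary has probability zero.}
\end{enumerate}

\begin{proof}
(a) This is the usual uniqueness argument for linear complementarity problems (Cottle et al.\ (1992)). If two complementary pairs satisfy $g-Hl=g'-Hl'$, then
\[
(l-l')^TH(l-l')=(l-l')^T(g-g')=-l^Tg'-g^Tl'\leq0.
\]
Hence $l=l'$, and so $g=g'$.

(b) Given $y_1\in\mathbb R^S$ and $y_2\in\mathbb R^{S^c}$, extend them by zeros to vectors $l$ and $g$ in $\mathbb R^k$, respectively, and put $z=g-Hl$. We have $H_{SS}=\Sigma_1^{-1}$ and, by block inversion, $(H^{-1})_{S^cS^c}=\Sigma_2^{-1}$. Since $g^Tl=0$,
\[
z^TH^{-1}z=l^THl+g^TH^{-1}g=y_1^T\Sigma_1^{-1}y_1+y_2^T\Sigma_2^{-1}y_2 .
\]
Thus the linear map $(y_1,y_2)\mapsto z$ is injective, hence a bijection onto $\mathbb R^k$. Comparing densities, it carries the law of $(Z_1(S),Z_2(S))$ to $\mathcal N(0,H)$. In these coordinates $B(S,x)$ is
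\[
\{y_1\geq0,\quad y_2>0,\quad y_2^T\Sigma_2^{-1}y_2\leq x\}.
\]
For $S=E$ this is the orthant $\{y_1\geq0\}$ if $x\geq0$ and the empty set if $x<0$, so (b) holds. For $S\neq E$ the boundary lies in the union of the coordinate hyperplanes and the set $\{y_2^T\Sigma_2^{-1}y_2=x\}$, all of which are null. Write $Z_2(S)=\Sigma_2^{1/2}U$ with $U$ standard normal. The three conditions then concern $Z_1(S)$, the direction $U/\|U\|$ and the squared length $\|U\|^2\sim\chi^2_{k-\card(S)}$, respectively. These are independent, and the product of the three probabilities is the stated one.
\end{proof}

\subsection{Proof of Theorem \ref{main}\label{ProofMain}}

Fix $S\subseteq E$. We show that, for $V\in\{Q_n,S_\phi,T_\phi\}$ and every $x\in(-\infty,\infty]$,
\begin{equation}
\lim_{n\to\infty}\Pr(A_n=S,\ V\leq x)=w(S)\Pr(\chi^2_{k-\card(S)}\leq x).\label{joint}
\end{equation}
The pair $(\sqrt n\,\gamma,\sqrt n\,\lambda)$ is complementary, so part (a) of Lemma \ref{Lem} gives
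\[
\{A_n=S,\ Q_n\leq x\}=\{W_n\in B(S,x)\}.
\]
For $V=Q_n$, (\ref{joint}) now follows from Proposition \ref{Prop} and part (b) of the lemma.

Let $V$ be $S_\phi$ or $T_\phi$. If $S\neq E$, the right side of (\ref{joint}) is continuous in $x$, so replacing $Q_n$ by $V=Q_n+o_p(1)$ does not change the limit. If $S=E$, the event $A_n=S$ means that $\gamma=0$. Then $\tilde p=\hat p$ by Theorem \ref{finite}(c), and $V=0=Q_n$ exactly on this event. Thus (\ref{joint}) holds in all cases, and summing it over $S\subseteq E$ proves the theorem.\ \rule{0.5em}{0.5em}

\end{document}
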